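# A Short Proof of the Optimal Diffusion Parameter for Continuous-Time Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the continuum limit, a consensus network with long path branches becomes a system of coupled diffusion equations. Jafarizadeh found that, on a star with unit branches and a prescribed average diffusion parameter, a parabolic parameter gives the fastest convergence. We prove this with one integral identity, two uses of the Cauchy–Schwarz inequality and one explicit test function. No differential equation is solved and no variation is taken. The proof covers any number $N\ge2$ of branches and all nonnegative integrable parameters, which may differ between branches. It also gives uniqueness and a bound on the loss of rate away from the optimum. When the branches are joined by a fixed connected lattice core, the same method shows that the parabola is strictly faster than the constant of equal average, and it determines the best parameter common to all branches. A single integral shows that the parabola also improves the robustness of a star with at least three branches.

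**Index Terms.** Consensus, diffusion system, convergence rate, weighted Poincaré inequality, robustness.

## I. Introduction

Many tasks in distributed control require agents to agree on an average while communicating only with their neighbours [2]. The speed of agreement is set by the second smallest eigenvalue of a weighted Laplacian. How to spend a limited total weight on the edges is therefore a basic design question [3].

Large networks can be studied through partial differential equations. This viewpoint was developed for coordination algorithms in [4], and the authors of [5] proved average consensus for heat equations coupled at their ends. Both works use a constant diffusion parameter. In [1], Jafarizadeh let the parameter vary along the branches while keeping its average $\hat\Theta$ fixed. The main result of [1] is that $\frac32\hat\Theta(1-\xi^2)$ is globally optimal on the symmetric star, with convergence rate $3\hat\Theta$. The parabola is obtained there as a limit of optimal discrete weights, and its spectrum is computed with Legendre polynomials. Optimality is then examined through a Fourier decomposition, Sturm comparison and Lagrange multipliers. For a general lattice core, the gain over the constant parameter is shown numerically.

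The closest other work concerns the interval, which is the star with two branches. There the parabola is a multiple of the Stein kernel of the uniform distribution. The corresponding Poincaré inequality is derived from a covariance representation in [6, Theorem 6] and [7, Theorem 2.4], and from a monotone eigenfunction in [8, Theorem 3.1]. Optimality of this weight is stated in [7, Corollary 2.5]; see also [10]. The authors of [9] obtain the matching bound from a linear test function and characterize the optimizers by a first variation. The shortest treatment of the interval that we can assemble from the literature has four steps: Cacoullos's variance inequality [11], the linear test function, a first variation around that function, and the solution of the resulting equation for the weight.

The proof given here keeps the first step and replaces the other three by a single evaluation of the Rayleigh quotient. It applies directly to every star, with no decomposition into modes and no assumption that the branches carry the same parameter. The two variance estimates that we use are of the classical kind in [11] and are not new. The contribution is the test function, whose slope has just two possible values on each branch, chosen according to whether the competing parameter lies below or above the parabola. It gives optimality, uniqueness and stability at once. We also obtain short proofs of the accompanying claims of [1] on lattice cores and robustness.

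Section II fixes the model. Sections III and IV treat a lattice core with constant and variable parameters. The main theorem and its entire proof are in Section V-A, which needs only the definitions of Section II. Section V-B treats robustness, and Section VI concludes.

## II. The Diffusion System in the Continuum Limit

We take the continuum equations of [1] as our model. There are $N\ge2$ branches, each a copy of $[0,1]$. Branch $\alpha$ has an integrable diffusion parameter $\Theta_\alpha\ge0$, and its state satisfies

$$
\partial_tQ_\alpha=\partial_\xi(\Theta_\alpha\partial_\xi Q_\alpha),\qquad \Theta_\alpha\partial_\xi Q_\alpha\big|_{\xi=1}=0. \tag{1}
$$

The branches are joined at $\xi=0$ in one of two ways:

$$
\text{lattice core:}\quad \Theta_\alpha\partial_\xi Q_\alpha=(KQ)_\alpha\ \text{ for all }\alpha, \tag{2a}
$$

$$
\text{star:}\quad Q_1=\dots=Q_N,\qquad \sum_\alpha\Theta_\alpha\partial_\xi Q_\alpha=0. \tag{2b}
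$$

Here $K$ is the Laplacian of a connected graph on $N$ vertices with positive edge weights. Its second smallest eigenvalue is denoted by $\kappa>0$.

For $f=(f_1,\dots,f_N)$ write $\langle f\rangle=\frac1N\sum_\alpha\int_0^1f_\alpha\,d\xi$. Inside such averages, $f(0)$ means the function equal to $f_\alpha(0)$ on branch $\alpha$. The variance and the energy are

$$
V(f)=\big\langle|f-\langle f\rangle|^2\big\rangle=\min_{z\in\mathbb C}\big\langle|f-z|^2\big\rangle,\qquad E(f)=\big\langle\Theta|f'|^2\big\rangle+E_0(f), \tag{3}
$$

where $E_0(f)=\frac1Nf(0)^*Kf(0)$ for a lattice core and $E_0=0$ for the star. Call $f$ *admissible* if it is square integrable, is locally absolutely continuous on $[0,1)$, and has finite energy. On the star we also require $f_1(0)=\dots=f_N(0)$.

Smooth solutions of (1)–(2) conserve $\langle Q\rangle$ and satisfy $\frac d{dt}V(Q)=-2E(Q)$. Accordingly, the *convergence rate* is defined as the spectral gap

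$$
\mu(\Theta)=\inf\{E(f)/V(f):\ f\text{ admissible},\ V(f)>0\}. \tag{4}
$$

Real and complex functions give the same infimum, because both $E$ and $V$ are sums of their values on the real and imaginary parts. Appendix D checks that (4) agrees with the rates given by the eigenfunction expansions in [1].

Throughout, $\hat\Theta>0$ is the budget for $\langle\Theta\rangle$. Multiplying $\Theta$ and $K$ by a constant only rescales time, so the proofs of Theorem 1 and Lemmas 1–3 take $\hat\Theta=1$.

## III. Constant Diffusion Parameter

In this section and the next, the branches are joined by a lattice core. Two consequences of the definition of $\kappa$ will be used. First,

$$
E_0(f)\ge\kappa\,\big\langle|f(0)-\langle f(0)\rangle|^2\big\rangle. \tag{5}
$$

Second, fix a real vector $\eta$ with $K\eta=\kappa\eta$ and $|\eta|^2=N$. Its entries sum to zero. If all branches have the same parameter $\Theta$, then for a real function $u$ on $[0,1]$,

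$$
V(u\eta)=\int_0^1u^2,\qquad E(u\eta)=\kappa u(0)^2+\int_0^1\Theta u'^2. \tag{6}
$$

We compare relaxation times with the number

$$
\tau=\frac1\kappa+\frac1{3\hat\Theta}. \tag{7}
$$

**Lemma 1.** *For every connected lattice core, the constant parameter $\Theta_\alpha\equiv\hat\Theta$ has convergence rate strictly smaller than $1/\tau$.*

Appendix A contains the proof.

## IV. Variable Diffusion Parameter

Now give every branch the parameter proposed in [1],

$$
\Theta^*(\xi)=\tfrac32\hat\Theta(1-\xi^2), \tag{8}
$$

whose average is $\hat\Theta$.

**Lemma 2.** *For every connected lattice core, $\mu(\Theta^*)\ge1/\tau$.*

Appendix B contains the proof.

**Remark 1.** By Lemmas 1 and 2, the parabola is strictly faster than the constant on the same core $K$. In [1] the boundary condition is $\partial_\xi Q=L_wQ$ at $\xi=0$, for a weighted Laplacian $L_w$. Thus $K=\Theta(0)L_w$, and the core is stronger by a factor $3/2$ in the variable case. Writing $\lambda_2=\lambda_2(L_w)$, the constant and variable rates $\mu_{2,1}$ and $\mu'_{2,1}$ of [1] therefore satisfy

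$$
\mu_{2,1}<\frac{3\hat\Theta\lambda_2}{\lambda_2+3}<\frac{3\hat\Theta\lambda_2}{\lambda_2+2}\le\mu'_{2,1}. \tag{9}
$$

This proves the gain for all connected cores without solving a transcendental equation. For $\hat\Theta=\lambda_2=1$, the values in [1, Table I] make (9) read $0.7402<0.75<1\le1.0586$.

It is asserted in [1] that the design is suboptimal in the presence of a core. The next lemma confirms this.

**Lemma 3.** *Fix a connected lattice core $K$. Define $a>0$, $m$ and $\Theta^a$ by*

$$
\frac\kappa{\hat\Theta}=\frac{1+1/(2a)}{a/2+1/3},\qquad m=\frac{\hat\Theta}{a/2+1/3},\qquad \Theta^a(\xi)=m\int_\xi^1(a+s)\,ds. \tag{10}
$$

*Among nonnegative parameters common to all branches with $\int_0^1\Theta\le\hat\Theta$, the largest convergence rate is $m$. It is attained exactly when $\Theta=\Theta^a$ almost everywhere.*

Appendix C contains the proof.

**Remark 2.** The slope of $\Theta^a$ at $0$ is $-ma<0$, so $\Theta^a\ne\Theta^*$. Hence (8) is never optimal for a fixed core. As $\kappa\to\infty$ we have $a\to0$, $\Theta^a\to\Theta^*$ and $m\to3\hat\Theta$.

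## V. Symmetric Star Topology

### A. The Optimal Diffusion Parameter

**Theorem 1.** *Consider the star with $N\ge2$ unit branches, and let $\Theta^*(\xi)=\frac32\hat\Theta(1-\xi^2)$ on each branch. Then $\mu(\Theta^*)=3\hat\Theta$. For all nonnegative integrable $\Theta=(\Theta_1,\dots,\Theta_N)$ with $\langle\Theta\rangle\le\hat\Theta$,*

$$
\mu(\Theta)\le\frac{3\hat\Theta}{1+\delta^2},\qquad\text{where}\quad\delta=\frac{\langle|\Theta-\Theta^*|\rangle}{\hat\Theta}. \tag{11}
$$

*In particular, $\Theta^*$ is the unique global maximizer, up to null sets.*

*Proof.* Take $\hat\Theta=1$. Since $\Theta^*(s)=\int_s^13\xi\,d\xi$, exchanging the order of integration gives, for nonnegative or bounded measurable $g$,

$$
\Big\langle3\xi\int_0^\xi g\Big\rangle=\langle\Theta^*g\rangle. \tag{12}
$$

*Lower bound.* By Cauchy–Schwarz on $[0,\xi]$ and (12),

$$
3\big\langle|f-f(0)|^2\big\rangle\le\Big\langle3\xi\int_0^\xi|f'|^2\Big\rangle=\big\langle\Theta^*|f'|^2\big\rangle. \tag{13}
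$$

On the star, $f(0)$ is a single constant, so the left side is at least $3V(f)$. Hence $\mu(\Theta^*)\ge3$.

*Upper bound.* Let $\sigma=1$ where $\Theta\le\Theta^*$ and $\sigma=-1$ elsewhere, so that $\langle\Theta\sigma\rangle=\langle\Theta^*\sigma\rangle-\delta$. With $\omega=e^{2\pi i/N}$, put

$$
f_\alpha(\xi)=\omega^\alpha\int_0^\xi(1+\delta\sigma_\alpha),\qquad b=1+\delta\langle\Theta^*\sigma\rangle,\qquad c=1+\delta^2.
$$

This $f$ is Lipschitz and vanishes at the centre, so it is admissible. By (12), the identity $\sum_\alpha\omega^{-\alpha}=0$ and Cauchy–Schwarz,

$$
b^2=\big|\big\langle3\xi\,\omega^{-\alpha}(f-\langle f\rangle)\big\rangle\big|^2\le\langle9\xi^2\rangle V(f)=3V(f). \tag{14}
$$

Since $(1+\delta\sigma)^2=c+2\delta\sigma$ and $\langle\Theta\rangle\le1$,

$$
0\le E(f)\le c+2\delta\langle\Theta\sigma\rangle=2b-c\le\frac{b^2}{c}\le\frac{3V(f)}{c}. \tag{15}
$$

In particular $b\ge c/2>0$, so $V(f)>0$ and (11) follows. Taking $\Theta=\Theta^*$ gives $\mu(\Theta^*)\le3$. ∎

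**Remark 3.** Estimates (13) and (14) follow the upper and lower variance bounds of Cacoullos [11]. For $\delta=0$ the test function is the linear eigenfunction found in [1], placed in one Fourier mode. A Poincaré constant is also used to control a discrepancy in [12], where the measure varies rather than the weight.

### B. Robustness

Following [13], the quantity evaluated in [1] is $H=\big(\frac12\sum_i1/\mu_i\big)^{1/2}$, where $\mu_i$ runs over the positive eigenvalues with multiplicity. A smaller $H$ means a more robust system. We compute it without finding the eigenvalues. The calculation is the continuum counterpart of the formula for the total effective resistance of a tree [14].

Let $\Theta$ be $\hat\Theta$ or $\Theta^*$ on every branch of the star, and define

$$
(Jg)_\alpha(\xi)=\int_0^\xi\frac{g_\alpha(s)}{\sqrt{\Theta(s)}}\,ds,\qquad Tg=Jg-\langle Jg\rangle. \tag{16}
$$

Both operators are Hilbert–Schmidt on $L^2$, because $\int_0^1(1-s)\Theta(s)^{-1}ds<\infty$. The map $T$ is an isometry from $L^2$ onto the admissible functions of mean zero, normed by $\sqrt E$. If $\phi_i$ are the orthonormal eigenfunctions with positive eigenvalues (Appendix D), then $\phi_i/\sqrt{\mu_i}$ is an orthonormal basis of the latter space. Its preimage is an orthonormal basis of $L^2$, so $\sum_i1/\mu_i=\|T\|_{\rm HS}^2$.

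For a point $s$ on a branch, let $B$ be the part of that branch beyond $s$. The kernel of $T$ at this point is $\Theta(s)^{-1/2}\big(\mathbf 1_B-(1-s)/N\big)$. Squaring and integrating in both variables over the $N$ branches gives

$$
2H^2=\int_0^1\frac{(1-s)(N-1+s)}{\Theta(s)}\,ds. \tag{17}
$$

This yields the two values in [1]:

$$
H^2_{\rm const}=\frac{1+\frac34(N-2)}{3\hat\Theta},\qquad H^2_{\rm var}=\frac{1+(N-2)\ln2}{3\hat\Theta}.
$$

Since $\ln2<3/4$, the parabola is strictly more robust for $N\ge3$. For $N=2$ the two values coincide.

## VI. Conclusion

On a star with unit branches, the optimality of the parabolic diffusion parameter follows from the four lines (12)–(15). The test function is built from the sign of the difference between a competing parameter and the parabola, so the same computation gives uniqueness and stability. For a fixed connected lattice core, the parabola is strictly faster than the constant of equal average, but the best common parameter is (10). We have not treated the optimization on a lattice core when the branches may carry different parameters.

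## Appendix A: Proof of Lemma 1

We test with the torsion function, as in Pólya's eigenvalue bound [15]. Let $u=1/\kappa+\xi-\xi^2/2$. Then $\int_0^1u=\tau$, and (6) gives

$$
E(u\eta)=\frac1\kappa+\int_0^1(1-\xi)^2d\xi=\tau.
$$

Since $u$ is not constant, $V(u\eta)=\int_0^1u^2>\tau^2$. Hence $\mu<1/\tau$. ∎

## Appendix B: Proof of Lemma 2

The relaxation times of the branches and the core are added, as in Dunkerley's rule for vibrating systems. Let $f$ be admissible, and write

$$
f-\langle f(0)\rangle=\big(f-f(0)\big)+\big(f(0)-\langle f(0)\rangle\big).
$$

Inequality (13) used no condition at the junction, so it bounds the first term. Inequality (5) bounds the second. The triangle inequality and Cauchy–Schwarz in $\mathbb R^2$ give

$$
\sqrt{V(f)}\le\sqrt{\tfrac13\langle\Theta^*|f'|^2\rangle}+\sqrt{\tfrac1\kappa E_0(f)}\le\sqrt{\tau E(f)}.
$$

Hence $\mu(\Theta^*)\ge1/\tau$. ∎

## Appendix C: Proof of Lemma 3

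The weight $\Theta^a$ is built from the prescribed eigenfunction $a+\xi$, in the manner of [7], [8]. The right side of the first equation in (10) decreases strictly from $\infty$ to $0$, so $a$ exists and is unique. Moreover $\int_0^1\Theta^a=1$ and $m(a+\frac12)=\kappa a$. For a constant $z$ and nonnegative or bounded $g$, the analogue of (12) is therefore

$$
m\int_0^1(a+\xi)\Big(z+\int_0^\xi g\Big)d\xi=\kappa az+\int_0^1\Theta^ag. \tag{18}
$$

*Lower bound.* Let $f$ be admissible for $\Theta^a$, and subtract a constant so that $\langle f(0)\rangle=0$. By Cauchy–Schwarz,

$$
|f_\alpha(\xi)|^2\le(a+\xi)\Big(\frac{|f_\alpha(0)|^2}a+\int_0^\xi|f_\alpha'|^2\Big).
$$

Then (18) and (5) give $mV(f)\le\kappa\langle|f(0)|^2\rangle+\langle\Theta^a|f'|^2\rangle\le E(f)$. Hence $\mu(\Theta^a)\ge m$.

*Upper bound.* Given a competing $\Theta$, let $\delta=\int_0^1|\Theta-\Theta^a|$. Set $\sigma=1$ where $\Theta\le\Theta^a$ and $\sigma=-1$ elsewhere, and take $u=a+\xi+\delta\int_0^\xi\sigma$. Drop the nonnegative $\delta^2$ term from $u^2$. Then (6) and (18) give

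$$
mV(u\eta)\ge\kappa a^2+1+2\delta\int_0^1\Theta^a\sigma,\qquad
E(u\eta)\le\kappa a^2+1+\delta^2+2\delta\int_0^1\Theta\sigma.
$$

Subtracting, $E(u\eta)\le mV(u\eta)-\delta^2$. Also $V(u\eta)>0$, because $u(0)=a>0$. Thus $\mu(\Theta)\le m$, and the inequality is strict unless $\delta=0$. ∎

## Appendix D: Eigenfunction Expansions

This appendix supplies the eigenbasis used in Section V-B and recovers the expansions of [1, Lemmas 1 and 2]. It is not used in the proofs of Theorem 1 or Lemmas 1–3. Let $\Theta$ be $\hat\Theta$ or $\Theta^*$ on every branch.

*Completeness.* The admissible functions are exactly $f=z+Jg$, with $J$ as in (16), $g\in L^2$ and $z\in\mathbb C^N$. On the star the entries of $z$ must be equal. The norm $(E(f)+\langle|f|^2\rangle)^{1/2}$ is equivalent to $|z|+\|g\|_2$, and $J$ is compact. Thus $E$ is a closed, densely defined, nonnegative form whose domain embeds compactly in $L^2$. By the spectral theorem, such a form has an orthonormal basis of eigenfunctions $\phi_i$ with eigenvalues $\mu_i\to\infty$.

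Testing the eigenvalue equation against $Jg$ gives, by Fubini's theorem,

$$
\Theta(\xi)\phi_i'(\xi)=\mu_i\int_\xi^1\phi_i. \tag{19}
$$

Testing against $z$ then gives (2). Conversely, (19) and (2) imply the eigenvalue equation. The $L^2$ solution of (1)–(2) is therefore

$$
Q(\cdot,t)=\sum_ie^{-\mu_it}\big\langle Q(\cdot,0)\overline{\phi_i}\big\rangle\,\phi_i. \tag{20}
$$

Only constants have zero energy, so (4) is the least positive eigenvalue.

*Eigenfunctions for a lattice core.* Write $K=\Theta(0)L_w$, and let $L_w$ have orthonormal eigenvectors $\eta_k$ with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The form splits over $k$. We may thus take the eigenfunctions to be $\varphi(\xi)\eta_k$, where $\varphi$ satisfies (19) and $\varphi'(0)=\lambda_k\varphi(0)$.

For the constant parameter, write the eigenvalue as $\hat\Theta x^2$ with $x\ge0$. Then $\varphi$ is a multiple of $\cos(x(1-\xi))$, and the condition at $0$ is $x\sin x=\lambda_k\cos x$. For $k=1$ this gives $x=n\pi$.

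For the parabola, write the eigenvalue as $\frac32\hat\Theta\nu(\nu+1)$ with $\nu\ge0$. Differentiating (19) gives Legendre's equation. One solution is

$$
P_\nu(\xi)={}_2F_1\big(-\nu,\nu+1;1;\tfrac{1-\xi}2\big),
$$

which is smooth on $[0,1]$ and so satisfies (19). By (19) and Cauchy–Schwarz, $\varphi'=O((1-\xi)^{-1/2})$, so $\varphi$ is bounded. The Wronskian $\Theta^*(\varphi'P_\nu-\varphi P_\nu')$ is constant and tends to $0$ at $\xi=1$. Hence $\varphi$ is a multiple of $P_\nu$, and the condition at $0$ is $P_\nu'(0)=\lambda_kP_\nu(0)$. For $k=1$ the even Legendre polynomials satisfy this condition. They are complete in $L^2(0,1)$, so there are no other solutions.

Normalizing these eigenfunctions and substituting them into (20) gives the two expansions.

*The slowest mode.* The least eigenvalue with index $k$ is the minimum of

$$
\frac{\int_0^1\Theta|\varphi'|^2+\Theta(0)\lambda_k|\varphi(0)|^2}{\int_0^1|\varphi|^2},
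$$

which is nondecreasing in $k$. A nonconstant eigenfunction $\varphi$ with $k=1$ has mean zero. Hence $\varphi-\varphi(0)$ is a test function for $k=2$ with the same numerator and no smaller denominator. The least positive eigenvalue therefore occurs at $k=2$, and it is the number denoted by $\mu_{2,1}$ or $\mu'_{2,1}$ in [1].
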